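\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{sort&compress}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\newproof{idea}{Idea of the proof}

\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\lE}{\le_{E}}
\newcommand{\nlE}{\not\le_{E}}
\newcommand{\eE}{\equiv_{E}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\hh}{\mathsf{h}}

\begin{document}

\begin{frontmatter}

\title{Classifying Borel monotone subrecursive extensions on a cone through
the Busy Beaver Plus function and the halting problem of a submachine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every function $f$ determines a submachine whose subprograms compute the
functions elementary in $f$. One can extend $f$ by the Busy Beaver Plus function
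of this submachine (operator $B$) or by its time-bounded halting problem
(operator $J$). Let $F$ be any Borel operator that preserves elementary
reducibility, such that $f$ is elementary in $F(f)$ and $F(f)$ is computable
from $f$. We prove that there are unique countable ordinals $\beta$ and $\eta$
such that $F(f)$ is elementarily equivalent to $J^\eta B^\beta(f)$ on a cone,
that is, for all $f$ of sufficiently high elementary degree. No uniformity is
assumed, and the base of the cone is not claimed to be computable. This is a
subrecursive counterpart of the Slaman--Steel theorem on the Turing jump. We
also determine the order of these operators on a cone. It is well-founded, has
no infinite antichain and has $J$ as its successor operation, but it is not
linear. If $F(f)$ is not required to be computable from $f$, then $J$ is still
the least such operator strictly above the identity.
\end{abstract}

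\begin{keyword}
Subrecursion \sep Relative computability \sep Busy Beaver function \sep
Time-bounded Turing machines \sep Martin's conjecture
\MSC[2020] 03D20 \sep 03D30 \sep 03D55 \sep 03E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

A \textbf{Turing submachine} returns an output on every program, typically
because a clock interrupts the computations that last too long. Abrah\~ao
\cite{Abrahao} studies two objects attached to such a machine. One is its
\textbf{Busy Beaver Plus} function, which outgrows all its subprograms. The
other is a halting probability, which records the programs that finish in time.
He remarks that the classical equivalence between these two kinds of information
need not survive for submachines. He also asks how far the passage from a
submachine to a larger machine can imitate the passage from a universal machine
to an oracle machine, and how it relates to the Turing degrees.

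For oracle machines, that passage has a strong uniqueness property. Slaman and
Steel \cite{SlamanSteel} proved that a Borel, order-preserving operator above
the identity agrees, on a cone of Turing degrees, with a countable iterate of
the Turing jump. This is one of the main known cases of Martin's conjecture.
Lutz and Siskind \cite{LutzSiskind} treated the order-preserving operators that
are not above the identity. These theorems say nothing about submachines, since
adding a computable function does not change a Turing degree.

At first sight the subrecursive world has no comparable order. It is full of
intermediate degrees \cite{Ladner}, and Kleene's transfinite hierarchy
\cite{Kleene} depends heavily on ordinal notations \cite{Axt,Feferman}. Yet the
nonelementary decidable problems met in practice tend to be complete for a few
classes of a fast-growing hierarchy \cite{Schmitz}.

We prove that the uniqueness property does hold for submachines, with two jumps
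in place of one. To a function $f$ we attach a submachine $U_f$ that uses $f$ as
a subroutine. Let $B$ add to $f$ the Busy Beaver Plus function of $U_f$, and let
$J$ add the halting problem of $U_f$. Call a Borel operator $F$ an
\textbf{extension} if it lies above the identity and preserves elementary
reducibility, and call it \textbf{subrecursive} if $F(f)$ is computable from
$f$. Theorem \ref{main} states that every subrecursive extension satisfies
\[
F(f)\eE J^\eta B^\beta(f)\quad\text{on a cone of elementary degrees,}
\]
for unique countable ordinals $\beta$ and $\eta$. Theorem \ref{order} determines
the order among these operators; for instance, $J^\omega$ and $B$ are
incomparable. Theorem \ref{least} shows that, on a cone, every extension is
either trivial or at least as strong as $J$.

In particular, consider a decision problem with a Borel, monotone
relativization to function oracles. If it is nonelementary on a cone, then on a
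cone it is hard for the halting problem of $U_f$, which relativizes the complete
problem of the class \textsc{Tower} \cite{Schmitz}. If it is also decidable
relative to its oracle, it is complete for one of the levels $J^\eta$. All our
classification results concern cones whose bases may be uncomputable. They do
not classify individual unrelativized problems.

The operators themselves have a long history. The operator $B$ is the elementary
form of Kleene's extension by enumeration, and it is related to the fast-growing
hierarchy \cite{LobWainer} and to the jump on honest degrees
\cite{Kristiansen}. The closest classifications, besides \cite{SlamanSteel}, are
those of Steel \cite{Steel} and of Kihara and Montalb\'an \cite{KM}, who use
Wadge-style games and assume that reductions between inputs translate
\emph{uniformly} into reductions between outputs. For many-one reducibility, Day
and Marks \cite{DayMarks} give a conditional counterexample to removing that
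assumption for degree-invariant operators. Montalb\'an and Walsh \cite{MW} prove
related results on the consistency operator. The proof in \cite{SlamanSteel}
rests on the Posner--Robinson theorem \cite{PR}, whose reductions use unbounded
search, and we do not use it. Our main tool is a construction that spreads a
computation over many auxiliary oracles and fixes their reductions by Baire
category during pauses in their work.

Sections \ref{defs}--\ref{iter} define the operators, and section \ref{cones}
proves a cone theorem for elementary degrees. Section \ref{ranks} assigns two
ordinals to an extension. Sections \ref{devices} and \ref{hardness} turn lower
bounds on these ordinals into reductions. The classification follows in section
\ref{classification}.

\section{Some definitions and notations}\label{defs}

\begin{enumerate}[a)]

\item $\NN$ is the space of functions from $\N$ to $\N$. A \textbf{string} is a
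finite sequence of natural numbers, $f\res x$ is the prefix of $f$ of length
$x$, and $[t]$ is the set of functions extending the string $t$. Finite objects
are coded by numbers in a standard elementary way, the code of a string being at
least its length. Sets are identified with their characteristic functions, and
$\Gr(f)$ is the graph of $f$. The join $f\oplus g$ interleaves $f$ and $g$, and
$\bigoplus_i f_i$ maps the Cantor pair $\langle i,x\rangle$ to $f_i(x)$.

\item Put $\hat f(x)=\max\{2^x,f(0),\dots,f(x)\}$, and let $\hat f^k$ be its
$k$-th iterate. We write $g\preceq f$ if $\hat g\le\hat f^k$ for some $k$.

\item We write $g\lE f$ if, for some $k$, a machine with oracle $f$ computes
$g(x)$ within $\hat f^k(x)$ steps. Queries are written bit by bit. This is
relative elementary computability \cite{Rose}. It is transitive, and the
functions below $f$ are closed under composition, bounded search and bounded
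recursion. Hence
\begin{equation}\label{graph}
g\lE f\quad\Longleftrightarrow\quad g\preceq f\ \text{ and }\ \Gr(g)\lE f .
\end{equation}

\item Attaching these clocks to all machines, with output $0$ when time runs
out, gives a list $E_0,E_1,\dots$ of total continuous maps on $\NN$, the
\textbf{reductions}. For each $j$ there is a $k$ such that, for all $f$ and
$\ell$, the string $f\res\hat f^k(\ell)$ determines $E_j(f)\res\ell$.

\item A \textbf{cone} is a set $\{f: z\lE f\}$. A set is \textbf{cofinal} if it
meets every cone. The intersection of countably many cones contains a cone, so a
countable union of noncofinal sets is not cofinal.

\item An \textbf{extension} is a Borel map $F:\NN\to\NN$ such that, for all
$f,g$ in some cone,
\[
f\lE F(f),\qquad\text{and}\qquad g\lE f\ \Longrightarrow\ F(g)\lE F(f).
\]
It is \textbf{subrecursive} if $F(f)$ is Turing computable from $f$ on a cone.
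Between operators, the symbols $\lE$, $\eE$ and $\preceq$ mean that the relation
holds between their values on a cone. The \textbf{coordinates} of an operator
$F$ are the maps $f\mapsto F(f)(n)$.

\item Arithmetic on ordinals is ordinal arithmetic. Given $\nu>0$, each ordinal
is uniquely of the form $\nu a+\delta$ with $\delta<\nu$.

\end{enumerate}

We use three classical facts \cite{Kechris}. Every nonempty Borel subset of a
Polish space is a continuous image of $\NN$. Every Borel set differs from an
open set by a meager set. Every game on the natural numbers with a Borel payoff
set is determined \cite{Martin75}.

\section{Submachine $U_f$ and operators $B$ and $J$}

On a program $e$ and an input $x$, the \textbf{submachine} $U_f$ runs machine
$e$ on $x$ with oracle $f$ for $\hat f^e(x)$ steps. Following the convention of
\cite{Abrahao}, it returns $0$ if the machine has not halted, and the output
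plus one otherwise. Since programs can be padded, its subprograms compute, up to
this shift, exactly the functions $g\lE f$. For computable $f$, it is a Turing
submachine. Put
\[
BB^+_f(N)=1+\max\{U_f(e,x):e,x<2^N\},\qquad
H_f=\{\langle e,x\rangle:U_f(e,x)\neq0\},
\]
\[
B(f)=f\oplus BB^+_f,\qquad J(f)=f\oplus H_f .
\]

\begin{lem}\label{basic}
\begin{enumerate}[(i)]
\item $B(f)\eE f\oplus U_f$, $B(f)\not\preceq f$ and $H_f\nlE f$.
\item A single reduction computes $\bigoplus_jB(E_jf)$ from $B(f)$, for all $f$.
A single reduction computes $\bigoplus_j\Gr(J(E_jf))$ from $J(f)$, for all $f$.
\item For $S\in\{B,J\}$ and each $j$, there is a $j'$ such that
$S(E_jf)=E_{j'}(Sf)$ for all $f$.
\end{enumerate}
\end{lem}

\begin{pf}
Each of the numbers $\hat f^e(x)$, $E_j(f)(x)$ and $U_{E_jf}(e,x)$ can be
computed from $f$ in $\hat f^c(x)$ steps, with $c$ elementary in $j$ and $e$. By
the $s$-$m$-$n$ theorem and padding, each is therefore of the form
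$U_f(e',x)-1$, with $e'$ elementary in $j,e$ and independent of $f$. Likewise,
whether it equals a given $m$ can be read from one bit of $H_f$, using a program
that loops when the answer is negative.

Thus $\hat f^e(x)$ is bounded by $BB^+_f$ at an argument elementary in $e,x$.
This gives $U_f\lE B(f)$ by a single reduction. It also gives
$B(f)\not\preceq f$, since no fixed iterate of $\hat f$ bounds $\hat f^x(x)$.
Conversely, $BB^+_f$ is obtained from $U_f$ by a bounded maximum. Items (ii) and
(iii) now follow from the first paragraph.

Finally, if $H_f\lE f$, some padded program $e$ halts on $x$ in the allowed time
when $\langle x,x\rangle\notin H_f$, and loops otherwise. Taking $x=e$ gives a
contradiction. \qed
\end{pf}

\section{Operators $J^\eta B^\beta$}\label{iter}

For each countable limit ordinal $\gamma$, fix an increasing sequence
$\gamma[n]$ with supremum $\gamma$. For $S\in\{B,J\}$ define
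\[
S^0f=f,\qquad S^{\gamma+1}f=S(S^\gamma f),\qquad
S^\gamma f=\bigoplus_nS^{\gamma[n]+1}f\quad(\gamma\text{ a limit}).
\]
By induction, $\widehat{J^\gamma f}\le\hat f$, and $S^\gamma f\lE S^{\gamma'}f$
for $\gamma\le\gamma'$ by a reduction independent of $f$. So lemma
\ref{basic}(i) gives, for every $f$,
\begin{equation}\label{strict}
\gamma<\gamma'\quad\Longrightarrow\quad
B^{\gamma'}f\not\preceq B^\gamma f\ \text{ and }\ J^{\gamma'}f\nlE J^\gamma f .
\end{equation}

\begin{lem}\label{areext}
Every $J^\eta B^\beta$ is a subrecursive extension.
\end{lem}

\begin{pf}
These operators are continuous, so they are computable relative to a fixed
function. A composition of extensions is an extension. It therefore suffices to
find, for $S\in\{B,J\}$ and each $\gamma$, a function $z_\gamma$ and a table
$j_\gamma$ such that
\[
S^\gamma(E_if)=E_{j_\gamma(i,i')}(S^\gamma f)
\quad\text{whenever }E_{i'}f=z_\gamma .
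\]
The case $\gamma=0$ is trivial, and the successor step is lemma
\ref{basic}(iii).

At a limit, let $z_\gamma$ be the join of all $z_{\gamma[n]}$ and all tables
$j_{\gamma[n]}$. Suppose $E_{i'}f=z_\gamma$. A reduction depending only on
$i,i'$ then computes from $f$ a sequence $j_n$ with
$S^{\gamma[n]}(E_if)=E_{j_n}(S^{\gamma[n]}f)$. Apply lemma \ref{basic}(ii), with
$j=j_n$, to the $n$-th column of $S^\gamma f$. For $S=B$ this computes the
$n$-th column of $S^\gamma(E_if)$, uniformly in $n$. For $S=J$ it computes the
graph of that column, which suffices because $\widehat{J^\gamma g}\le\hat g$ for
$g=E_if$. \qed
\end{pf}

\section{Cones of elementary degrees}\label{cones}

We adapt Martin's cone argument \cite{Martin68}. The moves are grouped into
blocks so that a strategy can be followed in elementary time.

\begin{lem}\label{cone}
A cofinal Borel set $X$ meets every $\eE$-class in some cone, and it has a
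closed cofinal subset.
\end{lem}

\begin{pf}
For a sequence $0=b_0<b_1<\cdots$, let $N_b(x)$ be the least $b_n>x$. The
functions $N_b$ form a closed set, and $b$ depends continuously on $N_b$. Every
$u$ is equivalent to some $N_b$: let $b_{n+1}$ be the code of $u\res(b_n+1)$.
Then $N_b\lE u$ by bounded recursion, and $u(x)$ can be read from
$N_b(N_b(x))$.

In move $n$ of a game, player II chooses $b_{n+1}$, and player I then chooses
$f(x)$ for $b_n\le x<b_{n+1}$. Player I wins if $f\in X$ and $N_b\lE f$. Under
any strategy of II we have $N_b(x)=\tau(f\res x)$ for a fixed function $\tau$.
Player I defeats this strategy by playing some $f\in X$ with $\tau\lE f$.

By Borel determinacy, I has a winning strategy $\sigma$. It defines a continuous
map $\pi$ into $X$ with
\[
N_b\lE\pi(b)\lE\sigma\oplus N_b .
\]
So the range of $\pi$ meets every class above $\sigma$. This range is the union
of the closed sets
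\[
\{f: E_jf=N_b\text{ and }\pi(b)=f\text{ for some }b\},\qquad j\in\N,
\]
and one of them must be cofinal. \qed
\end{pf}

Consequently, to prove $F\lE F'$ or $F\preceq F'$ for two extensions, it is
enough to prove the relation between their values on a cofinal set.

\section{Ranks and the ordinals $\bb(F)$ and $\hh(F)$}\label{ranks}

For a tree $T$ of strings, put $T_0=T$. Let $T_{\rho+1}$ consist of the strings
with arbitrarily long extensions in $T_\rho$, and take intersections at limits.
These trees decrease. Let $\rk_T(t)$ be the least $\rho$ with $t\notin T_\rho$,
or $\infty$ if there is none. It does not increase when $t$ is extended. The
rank of $T$ is the rank of the empty string.

Let $A\subseteq\NN$ and $\varphi:A\to\N$ be arbitrary. The \textbf{rank} and the
\textbf{size rank} of $\varphi$ on $A$ are, respectively, the ranks of the trees
\begin{align*}
V(\varphi)&=\{t:\varphi\text{ takes at least two values on }A\cap[t]\},\\
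W(\varphi)&=\{t:\varphi\text{ is unbounded on }A\cap[t]\}.
\end{align*}
The size rank is at most the rank. Informally, the rank counts the successive
finite portions of the oracle that must be read before $\varphi$ is known.

\begin{lem}\label{rk}
\begin{enumerate}[(i)]
\item If $0<\rk_T(t)<\infty$, all sufficiently long extensions of $t$ have
smaller rank.
\item If $t\in T_\rho$ and $\rho'<\rho$, then $t$ has arbitrarily long
extensions in $T_{\rho'}$.
\item $T$ has countable rank if and only if it has no infinite path.
\item A function of finitely many maps of rank at most $\rho$ has rank at most
$\rho$.
\item If $\psi$ has rank at most $\rho$ and every $\varphi_m$ has rank at most
$\sigma$, then $f\mapsto\varphi_{\psi(f)}(f)$ has rank at most $\sigma+\rho$.
\end{enumerate}
\end{lem}

\begin{pf}
A positive ordinal rank is a successor, so (i) and (ii) follow from the
definition. For (iii), the trees $T_\rho$ stabilize at a countable stage. An
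infinite path survives all stages, and a nonempty stable tree has an infinite
path. Item (iv) follows from the identity $(T\cup T')_\rho=T_\rho\cup T'_\rho$,
proved by induction. For (v), let $T$ be the tree $V$ of the composite. Above a
string outside $V(\psi)$, it agrees with some $V(\varphi_m)$. Hence
$T_\sigma\subseteq V(\psi)$, and
$T_{\sigma+\rho}\subseteq V(\psi)_\rho=\emptyset$. \qed
\end{pf}

\begin{lem}\label{rkiter}
Let $\nu=\omega^\beta$. On $\NN$, every coordinate of $B^\beta$ has rank at most
$\nu$. Every coordinate of $J^\eta B^\beta$ is either a coordinate of $B^\beta$
or a bit of rank at most $\nu\omega\eta$.
\end{lem}

\begin{pf}
We use induction, first on $\beta$ and then on $\eta$. The coordinates of the
identity have rank $1$, and joins create no new coordinates.

Let $u=B^\beta f$ or $u=J^\eta B^\beta f$. Bits do not affect $\hat u$, so
$\hat u(x)$ has rank at most $\nu$ as a function of $f$. By lemma \ref{rk}(v),
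the time bound $\hat u^e(x)$ has rank at most $\nu e$. Given this bound,
$U_u(e,x)$ depends on a fixed finite set of coordinates of $u$. For
$u=B^\beta f$, its rank is therefore at most $\nu+\nu e<\omega^{\beta+1}$. For
$u=J^\eta B^\beta f$, it is at most
$\max(\nu,\nu\omega\eta)+\nu e<\nu\omega(\eta+1)$. Lemma \ref{rk}(iv) completes
both successor steps. \qed
\end{pf}

For an extension $F$, we define two countable ordinals.

\begin{enumerate}[a)]
\item $\bb(F)$ is the least $\beta$ such that, for some cofinal $A$ and finite
$k$, all coordinates of $F$ have size rank below $\omega^\beta k$ on $A$.
\item If $\bb(F)=\beta$, then $\hh(F)$ is the least $\eta$ such that, for some
cofinal $A$ and finite $k$, all bits of $\Gr(F(f))$ have rank below
$\omega^\beta(\omega\eta+k)$ on $A$.
\end{enumerate}

In each case the value is $\infty$ if no countable ordinal qualifies. By
minimality, the following hold on every cofinal set.

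\begin{itemize}
\item[(W)] If $0<\beta\le\bb(F)$, each ordinal below $\omega^\beta$ is exceeded
by the size rank of some coordinate of $F$.
\item[(V)] If $\beta=\bb(F)$ and $0<\eta\le\hh(F)$, each ordinal below
$\omega^\beta\omega\eta$ is exceeded by the rank of some bit of $\Gr(F(f))$.
\end{itemize}

\section{Devices}\label{devices}

Fix an extension $F$ and a cone $C$ on which its defining properties hold. We
want to build an oracle $g$ gradually, so that bits which we learn only later
can be read from $F(g)$ at positions announced in advance. The constructions need
not be effective, because their tables will be placed in the base of a cone.

\subsection{Threads}

We begin with a standard unfolding, as in \cite{Kechris77}. Write the graph of
$F$ on $C$ as the image of a continuous map $p\mapsto(g_p,F(g_p))$ on $\NN$.
Call a string $s$ \textbf{large} if $\{g_p:p\in[s]\}$ is cofinal. Let $Q$ be the
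set of $p$ whose prefixes are all large. For large $s$, the set
\[
A_s=\{g_p:p\in Q\cap[s]\}
\]
is cofinal, since only countably many noncofinal sets have been removed.

A \textbf{thread} keeps a large string $s$ and an output string $t$ with
$A_s\cap[t]\neq\emptyset$. Both are initially empty. To \textbf{settle}, it
chooses $p\in Q\cap[s]$ with $g_p\in[t]$, and replaces $s$ by a longer prefix of
$p$ that determines $g_p\res|t|$. It can also make this prefix determine any
chosen value $F(g_p)(n)$.

If a thread settles infinitely often and its output grows without bound, then
its output is some $g\in C$, and $F(g)$ has all the values so fixed. Just after
settling we have $A_s\subseteq[t]$. So, in a tree $V$ or $W$ taken on $A_s$, the
string $t$ has the same rank as the empty string.

\subsection{Schedules}

For the rest of this section assume that $\beta,\eta$ are countable and that
\begin{equation}\label{standing}
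\beta=\bb(F),\qquad 0<\eta\le\hh(F),\qquad
F(f)\preceq B^\beta f\ \text{ for all }f\in C .
\end{equation}
Put $\nu=\omega^\beta$ and $\lambda=\omega\eta$, a limit ordinal.

A \textbf{window} stands for a bit whose value has not yet been chosen. A
\textbf{schedule} is an infinite sequence of rounds played by a user. In each
round the user, in this order,

\begin{enumerate}[(i)]
\item strictly lowers the ordinal counter of every open window;
\item may open finitely many new windows, each with a counter below $\lambda$;
\item makes one or more \textbf{requests} $(y,\delta)$, where $y\in\N$ and the
ordinals $\delta<\nu$ strictly decrease within the round.
\end{enumerate}

Between rounds the user may close windows, naming a bit for each. Every round is
finite, and every window is eventually closed.

A \textbf{device} for a class of schedules is a function that responds to the
user's moves so far. It answers a request $(y,\delta)$ by properly extending its
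output string to length at least $y$. It answers the opening of a window at once
by a \textbf{decoder}, which is a number $\ell$ and a map
$D:\N^\ell\to\{0,1\}$. For every schedule in the class, the infinite output $g$
must lie in $C$, and for every window
\[
D\bigl(F(g)\res\ell\bigr)=\text{the bit with which that window is closed.}
\]

A \textbf{session} begins with a round that opens windows when none is open, and
it ends at the next moment when none is open. A schedule is \textbf{thin} if
each session has only one window. In a \textbf{$\theta$-schedule}, each round
that opens windows also carries an ordinal label below $\theta$, and the labels
strictly decrease within each session. In both kinds of schedule, all sessions
are finite.

\begin{lem}\label{thin}
Under \eqref{standing}, there is a device for thin schedules.
\end{lem}

\begin{pf}
The device runs a thread. While no window is open, it answers each request by
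extending $t$ along a member of $A_s\cap[t]$, and then settles.

Suppose a window is opened with counter $\rho$. Since
$\nu(\rho+1)<\nu\lambda$, property (V) gives $n,m$ such that the bit
``$F(g)(n)=m$'' has rank above $\nu(\rho+1)$ on $A_s$. Let $V$ be its tree, so
that $t\in V_{\nu(\rho+1)}$. The decoder reads this bit.

A request $(y,\delta)$, made while the counter is $\rho'$, is answered by an
extension in $V_{\nu\rho'+\delta}$. These subscripts strictly decrease, so lemma
\ref{rk}(ii) supplies the extensions. When the window is closed, $t$ is still in
$V$. Both values of the bit therefore occur on $A_s\cap[t]$, and the thread
settles on the required one. \qed
\end{pf}

\subsection{Overlapping windows}

By monotonicity, the value of $F$ at a join computes its value at each
component. We know neither these reductions nor their running times in advance.
The next proof fixes the reductions between sessions, and it absorbs their
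running times by inserting extra rounds.

\begin{lem}\label{wide}
Under \eqref{standing}, there is a device for $\theta$-schedules, for every
countable $\theta$.
\end{lem}

\begin{pf}
We use induction on $\theta$. Let $M_0,M_1,\dots$ list infinitely many copies of
the thin device, together with a device for $\theta'$-schedules for each
$\theta'<\theta$. The new device acts as the user of all the $M_i$. We call
those moves internal, and the moves of its own user external.

\begin{enumerate}[a)]

\item \emph{The product.} Internal rounds and requests go to all the $M_i$,
while each window or label goes to just one. If $g_i$ is the output of $M_i$,
the new output is $G=\bigoplus_ig_i$. At a finite stage, we take the prefix of
$G$ whose length is the least of the current lengths of the $g_i$.

A \textbf{block} is a finite nonempty sequence of internal rounds and closings,
legal for every $M_i$, that starts and ends with no window open. There are
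countably many blocks. Let $X$ be the Polish space of infinite sequences of
blocks. The outputs $g_i$ and $G$ are continuous functions on $X$, with values
in $C$.

\item \emph{Fixing the reductions.} Write $b_G=\widehat{B^\beta G}$. Let
$X_{i,e,k}$ be the Borel set of points of $X$ at which
$F(g_i)=E_e(F(G))$ and, for every $\ell$, the string $F(G)\res b_G^k(\ell)$
determines the first $\ell$ values of $E_e$.

Since $g_i\lE G$, we have $F(g_i)\lE F(G)$. Also $F(G)\preceq B^\beta G$. So for
each $i$ the sets $X_{i,e,k}$ cover $X$. They increase with $k$.

Choose dense open sets $O_0,O_1,\dots$ such that each $X_{i,e,k}$ agrees with an
open set on $O=\bigcap_mO_m$. The set $O$ is dense. Hence, given $i$, any finite
sequence of blocks has an extension $\sigma$ such that
\[
[\sigma]\cap O\subseteq X_{i,e,k}
\]
for some $e,k$. We then say that $\sigma$ \textbf{fixes} $(e,k)$ for $M_i$.

\item \emph{Between sessions.} Before each external round that starts with no
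window open, the device appends blocks to its internal history so that all
continuations lie in the next set $O_m$. An external round outside all sessions
is passed on unchanged, and it forms one block.

\item \emph{Starting a session.} Suppose the first round opens $r$ windows and
has label $\theta'<\theta$. Select $r$ thin devices, one for each of these
windows. Select also the device for $\theta'$-schedules. It will receive all
later windows of the session with their labels, which are below $\theta'$ and
decreasing. Before simulating this first round, append blocks that fix a pair
$(e_i,k)$ for each selected $M_i$, with a common $k$. The session itself will
form one further block.

\item \emph{Playing the session.} Put $c=k+3$. Each external round is played as
$c$ internal rounds. A window with external counter $\rho$ receives in them the
counters
\[
c\rho+(c-1),\ \dots,\ c\rho+1,\ c\rho .
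\]
These strictly decrease throughout the session. They are below $\lambda$,
because $c\lambda=\lambda$ for a limit ordinal $\lambda$.

In the first internal round, any new windows are opened. Let $\ell$ bound the
lengths of the decoders returned.

The next $k+1$ internal rounds make the output determine the number
$\ell'=b_G^k(\ell)$. By lemmas \ref{rkiter} and \ref{rk}, this number has rank
at most $\nu k$ as a function of $G\in\NN$. Reserve one round for each of
$a=k,k-1,\dots,0$. In the round for $a$, as long as the current output has a
positive rank of the form $\nu a+\delta$ with $\delta<\nu$, make a request
$(y,\delta)$ with $y$ so large that the rank drops. After these rounds the rank
is $0$, so $\ell'$ is known.

Now each new window receives its external decoder, of length $\ell'$. If the
window was given to $M_i$, this decoder applies $E_{e_i}$ to obtain $\ell$
values and then applies the decoder returned by $M_i$. It returns $0$ on strings
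that do not determine those values.

The last internal round passes on the external requests. Any internal round that
would have no request receives the request $(0,0)$.

\item \emph{Correctness.} Sessions are finite, so the internal history is a
point of $O$. It therefore lies in $X_{i,e,k}$ for every pair $(e,k)$ fixed for
$M_i$. Each external decoder thus recovers $F(g_i)\res\ell$ from
$F(G)\res\ell'$, and it is correct because $M_i$ is a device. \qed

\end{enumerate}
\end{pf}

\section{From ranks to reductions}\label{hardness}

\begin{thm}\label{hard}
Let $F$ be an extension, let $\beta,\eta$ be countable, and let $k$ be finite.
Let $K:A\to\NN$ be any map whose coordinates all have rank below
$\omega^\beta(\omega\eta+k)$ on $A$. Assume one of the following:
\begin{enumerate}[(i)]
\item $\eta=0$ and $\beta\le\bb(F)$;
\item $\beta=\bb(F)$, $0<\eta\le\hh(F)$, $F\preceq B^\beta$, and all coordinates
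of $K$ are bits.
\end{enumerate}
Then $K(f)\lE F(f)$ for all $f\in A$ in some cone.
\end{thm}

\begin{idea}
Reading $f$ produces a schedule whose windows are the undecided bits of $K(f)$.
It may always have open windows, whereas lemma \ref{wide} needs pauses. We
therefore use two devices in turn. One accepts new windows while the other
closes its old ones, and the counters of the second supply the decreasing labels
needed by the first.
\end{idea}

\begin{pf}
Put $\nu=\omega^\beta$ and $\lambda=\omega\eta$. Take a cone $C$ as in section
\ref{devices}, satisfying \eqref{standing} in case (ii). Write the rank of a
string $t$ in the tree $V$ of the $e$-th coordinate of $K$ as
\[
\nu a_e(t)+\delta_e(t),\qquad \delta_e(t)<\nu,\quad a_e(t)<\lambda+k .
\]
Call $e$ \textbf{decided} by $t$ if this rank is $0$. Then $t$ determines
$K(f)(e)$ for $f\in A\cap[t]$; we use the value $0$ if this set is empty.

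\begin{enumerate}[a)]

\item \emph{Rounds.} Given $f$, we define lengths $0=x_0<x_1<\cdots$. Round $j$
starts with the current string $t=f\res x_j$. A coordinate $e<x_j$ is
\textbf{pending} as long as it is undecided and $a_e(t)=a_e(f\res x_j)$.

Repeat the following step. Let $\delta$ be the largest $\delta_e(t)$ for a
pending $e$, or $0$ if there is none. By lemma \ref{rk}(i), choose the least
$y>|t|$ such that every extension of $t$ of length $y$ lowers the ranks of all
pending coordinates. Make the request $(y,\delta)$, and replace $t$ by
$f\res y$.

The round ends after the first step that leaves nothing pending, and $x_{j+1}$
is the length reached. The ordinals $\delta$ strictly decrease, so the round is
finite. Each $e<x_j$ is decided at its end or has a smaller value of $a_e$ than
at its start.

For each $e$, let $j(e)$ be $k$ plus the least $j$ with $x_j>e$. Then the string
$f\res x_{j(e)}$ decides $e$ or gives $a_e<\lambda$. In case (i) it must decide
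$e$.

\item \emph{Bounding the rounds.} If $\beta=0$, each round has one step, so
$f\res x_j$ determines $x_{j+1}$.

If $\beta>0$, we run a thread, with output $g^*$. At the first request
$(y,\delta)$ of round $j$, use (W) to choose a coordinate $n_j$ of $F$ whose
size rank on $A_s$ exceeds $\delta+1$. Let $W$ be its tree. Answer each request
$(y',\delta')$ of the round by an extension in $W_{\delta'}$ of length at least
$y'$. At the end of the round the output is still in $W$, so the thread can
settle on a value with
\[
F(g^*)(n_j)\ge x_{j+1}.
\]
Note that $f\res x_j$ determines $n_j$.

\item \emph{Windows, in case (ii).} If $e$ is undecided at the start of round
$j(e)$, open a window for it in that round. Its counter in round $j$ is
$a_e(f\res x_j)$. Close it, with the decided value, after the round in which it
becomes decided. By a), the counters are below $\lambda$ and strictly decrease.
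Each round opens finitely many windows.

Take two devices for $\lambda$-schedules, with outputs $g^0$ and $g^1$. Both
receive all rounds and requests. One is active and receives the new windows, and
the other is passive. Before each round, after the closings, they exchange roles
once if the passive device has no open window. The label of a round is the least
ordinal above all counters that the passive device has in that round. It is
below $\lambda$.

Each device receives a $\lambda$-schedule. Indeed, a passive device becomes
active only when it has no open window. So no exchange occurs between two
opening rounds of one of its sessions. When two consecutive rounds have no
exchange between them, the passive device still has open windows in the second,
all of them old and with lowered counters. Hence the label strictly decreases.

\item \emph{The outputs are elementary in $f$.} Everything up to and including
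the answers to a request made at the current string $f\res x$ is determined by
$f\res x$. The first request with $y>m$ is made at a length $x\le m$. So each of
$g^*(m)$, $g^0(m)$ and $g^1(m)$ is a fixed function of $f\res m$. The string
$f\res m$ also determines whether $m$ is one of the $x_j$.

Let $\tau\in\NN$ code all these fixed functions. Let it also code those that
give, from $f\res x_j$, the number $n_j$ (or $x_{j+1}$ if $\beta=0$), the
decided coordinates and their values, the active device, and the lengths and
tables of the new decoders. The function $\tau$ does not depend on $f$.

Suppose $f\in A\cap C$ and $\tau\lE f$. Each output $g$ in use lies in $C$ and
satisfies $g\lE f$. Therefore $F(g)\lE F(f)$.

\item \emph{The reduction.} Given $m$, find the last $x_j\le m$ by bounded
search. Then obtain $x_{j+1}$, directly from $\tau$ if $\beta=0$, and by a
search bounded by $F(g^*)(n_j)$ otherwise. Thus the map sending $m$ to the least
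$x_j>m$ is elementary in $F(f)$.

Applying this map $k+1$ times to $e$ gives $x_{j(e)}$. From $f\res x_{j(e)}$ and
$\tau$, we obtain either $K(f)(e)$ itself, or an index $r\in\{0,1\}$ and a
decoder with
\[
K(f)(e)=D\bigl(F(g^r)\res\ell\bigr).
\]
Both $F(g^0)$ and $F(g^1)$ are elementary in $F(f)$, and $\tau$ evaluates $D$.
So $K(f)\lE F(f)$. \qed

\end{enumerate}
\end{pf}

\section{The classification of subrecursive extensions}\label{classification}

\begin{lem}\label{growth}
If $F,F'$ are extensions, $\bb(F)$ is countable and $\bb(F)\le\bb(F')$, then
$F\preceq F'$. Moreover, $\bb(J^\eta B^\beta)=\beta$.
\end{lem}

\begin{pf}
Let $A$ and $k$ witness $\bb(F)=\beta$, and let $W^n$ be the tree $W$ of the
$n$-th coordinate of $F$ on $A$. By lemma \ref{rk}(iii), each $f\in A$ has a
shortest prefix $t$ outside $W^n$. Let $K(f)(n)$ be the maximum of that
coordinate on $A\cap[t]$. Then $K(f)$ bounds $F(f)$ pointwise, and the tree $V$
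of the $n$-th coordinate of $K$ is contained in $W^n$. Theorem \ref{hard}(i)
gives $K(f)\lE F'(f)$ on a cofinal set. By lemma \ref{cone}, $F\preceq F'$.

Lemma \ref{rkiter} gives $\bb(J^\eta B^\beta)\le\beta$, since bits have size
rank $0$. We prove equality by induction on $\beta$. If
$\bb(J^\eta B^\beta)=\gamma<\beta$, then $\gamma=\bb(B^\gamma)$, and the first
part gives $B^\beta\preceq J^\eta B^\beta\preceq B^\gamma$. This contradicts
\eqref{strict}. \qed
\end{pf}

In particular, the hypothesis $F\preceq B^\beta$ of theorem \ref{hard}(ii)
follows from $\bb(F)=\beta$.

\begin{lem}\label{info}
Let $F,F'$ be extensions with $\bb(F)=\bb(F')$ countable. If $\hh(F)$ is
countable and $\hh(F)\le\hh(F')$, then $F\lE F'$. Moreover,
$\hh(J^\eta B^\beta)=\eta$.
\end{lem}

\begin{pf}
Apply theorem \ref{hard} to $F'$, with $\eta=\hh(F)$ and $K(f)=\Gr(F(f))$, on a
cofinal set witnessing $\hh(F)$. It gives $\Gr(F(f))\lE F'(f)$ on a cofinal set.
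Also $F\preceq F'$ by lemma \ref{growth}. So $F\lE F'$, by \eqref{graph} and
lemma \ref{cone}.

Lemma \ref{rkiter} gives $\hh(J^\eta B^\beta)\le\eta$. If the value were some
$\gamma<\eta$, then induction on $\eta$ and the first part would give
$J^\eta B^\beta\lE J^\gamma B^\beta$, contrary to \eqref{strict}. \qed
\end{pf}

\begin{thm}\label{main}
Let $F$ be a subrecursive extension. Then there are unique countable ordinals
$\beta$ and $\eta$ such that
\[
F(f)\eE J^\eta B^\beta(f)\quad\text{for all $f$ in some cone.}
\]
They are $\beta=\bb(F)$ and $\eta=\hh(F)$. If $F(f)$ is always the join of $f$
with a set, then $\beta=0$.
\end{thm}

\begin{pf}
There are countably many oracle machines, so one of them computes $F(f)$ from
$f$ on a cofinal Borel set. By lemma \ref{cone}, $F$ is continuous on a closed
cofinal set $A$.

An infinite path through the tree $V$ of a coordinate of $F$ on $A$ would belong
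to $A$, and it would be a point of discontinuity. So all these trees have
countable rank. Hence $\beta=\bb(F)$ and $\eta=\hh(F)$ are countable.

By lemmas \ref{growth} and \ref{info}, the extension $J^\eta B^\beta$ has the
same two ordinals as $F$. Lemma \ref{info} then gives reductions in both
directions. Uniqueness follows from \eqref{strict} and $J^\eta u\preceq u$.
Finally, the coordinates of $f$ have size rank $1$ and bits have size rank $0$,
which proves the last assertion. \qed
\end{pf}

The definitions of $\bb$ and $\hh$ do not mention the sequences $\gamma[n]$. So,
up to equivalence on a cone, $J^\eta B^\beta$ does not depend on their choice.

\begin{thm}\label{order}
For countable ordinals,
\[
J^\eta B^\beta\lE J^{\eta'}B^{\beta'}\quad\Longleftrightarrow\quad
\beta\le\beta'\ \text{ and }\ \omega^{\beta+1}\eta<\omega^{\beta'+1}(\eta'+1).
\]
Consequently, among subrecursive extensions compared on a cone:
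\begin{enumerate}[(i)]
\item there is no infinite strictly descending sequence and no infinite
antichain;
\item $J\circ F$ is the least one strictly above $F$;
\item $J^n\lE B$ for every finite $n$, while $J^\omega$ and $B$ are
incomparable.
\end{enumerate}
\end{thm}

\begin{pf}
Write $S=J^\eta B^\beta$, $S'=J^{\eta'}B^{\beta'}$, $\nu=\omega^\beta$ and
$\nu'=\omega^{\beta'}$.

Suppose the two inequalities hold. Then
$\max(\nu,\nu\omega\eta)<\nu'(\omega\eta'+k)$ for some finite $k$. Lemma
\ref{rkiter} and theorem \ref{hard} give $\Gr(Sf)\lE S'f$ on a cone. As
$S\preceq S'$, we obtain $S\lE S'$.

Conversely, suppose $S\lE S'$. Then $\beta\le\beta'$ by \eqref{strict}. Assume
$\nu\omega\eta\ge\nu'\omega(\eta'+1)$. Then $\eta>0$, and by lemma \ref{rkiter}
the bits of $H_{S'f}$ have rank at most $\nu\omega\eta$. Theorem \ref{hard}(ii)
gives $H_{S'f}\lE Sf\lE S'f$ on a cone, contradicting lemma \ref{basic}(i).

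For (i), every infinite sequence of pairs of ordinals
$(\beta,\omega^{\beta+1}\eta)$ has a term that is coordinatewise at most a later
term. The earlier operator then reduces to the later one.

For (ii), $J\circ S$ is strictly above $S$. Let $S'$ be strictly above $S$. If
$\beta=\beta'$, then $\eta+1\le\eta'$. If $\beta<\beta'$, then
$\nu\omega\le\nu'$, so $\nu\omega\eta<\nu'(\omega\eta'+k)$ implies
$\nu\omega(\eta+1)\le\nu'(\omega\eta'+k+1)$. In both cases $J\circ S\lE S'$.

Item (iii) is an instance of the displayed equivalence. \qed
\end{pf}

\begin{thm}\label{least}
An extension that is not subrecursive lies above every $J^\eta$. Hence every
extension $F$ satisfies either $F(f)\eE f$ on a cone or $J(f)\lE F(f)$ on a
cone.
\end{thm}

\begin{pf}
Let $F$ not be subrecursive. If $\bb(F)=\infty$, apply theorem \ref{hard}(i) to
$K=J^\eta$ with a sufficiently large countable $\beta$.

Otherwise $\hh(F)=\infty$, since lemma \ref{info} would else make $F$ equivalent
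to a subrecursive extension. Theorem \ref{hard} then gives
$\Gr(J^\eta f)\lE F(f)$ on a cone. Since $J^\eta f\preceq f$, we obtain
$J^\eta\lE F$.

For subrecursive $F$, the last assertion is theorem \ref{order}(ii) applied to
the identity. \qed
\end{pf}

\section{Conclusions}

On a cone, and among Borel operators above the identity that preserve elementary
reducibility, the halting problem of a submachine has the place that the
ordinary halting problem has for oracle machines: it is the least nontrivial
step. Together with the Busy Beaver Plus function, it generates by transfinite
iteration every such operator whose values are computable from its arguments.
The analogy proposed in \cite{Abrahao} thus extends to a classification theorem.

The analogy also has a precise limit. For a universal machine, the Busy Beaver
function and the halting problem have the same Turing degree. For submachines
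they lead to different hierarchies, and the resulting order is not linear.

Three questions remain. First, we do not know whether preservation of $\lE$ can
be weakened to preservation of $\eE$. Our proof needs monotonicity because the
outputs of the devices may be strictly below $f$. Second, theorem \ref{least}
bounds the extensions that are not subrecursive without classifying them. A
classification by this method would need windows that stay open forever. Third,
one may ask which effectiveness assumptions on $F$ give a cone with a computable
base, so that theorem \ref{main} applies to all sufficiently strong Turing
submachines $U_f$.

\end{document}
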